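# Attacking Federated Learning from a Simulator: A Short Proof of the Performance Loss Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Li, Sun, and Zheng that bounds what an attacker of federated learning loses by training its policy on an estimated data distribution. The attacker's rewards are increments of the empirical loss, so adding the simulated loss to the simulator's value function removes them from the Bellman equation. One induction, one coupling, and one telescoping sum then give the theorem, with its stated constants and for every learning rate. The argument avoids an incorrect estimate in the original proof. For small learning rates it also gives a bound independent of the attack horizon.

## 1 Introduction

In federated learning (FL), a server trains a model using gradients supplied by workers, some of which may be malicious. Li, Sun, and Zheng [1] proposed an attack in which the malicious workers estimate the other workers' data distribution, simulate the training process, and optimize a poisoning policy in the simulation. Their main theorem shows that the policy remains nearly optimal in the real system, with a loss proportional to the Wasserstein error of the estimate.

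The proof in [1, Appendix D] uses six lemmas, two of them imported from the theory of Lipschitz model classes [2]. It interpolates between the real and simulated systems, once for each optimal policy. It also needs the regularity of both optimal value functions, the regularity of the expected reward, and the reward error at every step. We show that most of this work can be dropped.

**Our contributions.** First, we prove the theorem by following a single quantity along the real trajectory: the largest expected final loss that the simulator predicts. The proof needs no interpolation, no value function of the real system, and no estimate on intermediate rewards. Second, we recover the stated constants even though Lemma 4 of [1], from which they were derived, is false. Third, we obtain a sharper bound from the same calculation.

## 2 Related Work

**Planning with an approximate model.** Bounds on the effect of model error are classical [3, 4], as is telescoping a value function along a trajectory [5]. The closest general result is that of Subramanian et al. [6, Theorem 9], which bounds the policy loss by twice the accumulated reward and transition errors. The idea of using only the approximate model's value function appears there and in [7]. Zhou et al. [8] treat Wasserstein errors in the driving noise, and Zhang et al. [9] prove an $L_1$ analogue for online data poisoning.

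**Lipschitz value functions.** Applying such results in the Wasserstein metric requires a Lipschitz bound on the value function. The standard induction [2, 10] adds a reward term at each step. For small learning rates this gives a constant of order $H$, the horizon, whereas the constant stated in [1] is bounded in $H$. We use the same induction, but with no reward term. Our estimate for one gradient step is standard in stability analysis [11].

**Telescoping rewards.** Our change of value function is an instance of potential-based shaping [12]. Li et al. note that their rewards telescope [1, Section 4.1], but do not use this in their proof. Our contribution is to make this reduction before estimating anything. No result cited in this section is assumed in our proof.

## 3 Problem Setting

**Federated learning.** There are $K$ workers, and worker $k$ has empirical data distribution $\widehat P_k$ on a subset $Z$ of a Euclidean space. The model $s$ lies in a convex set $S\subseteq\mathbb R^d$ with nonempty interior. The empirical loss is
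$$f(s)=\frac1K\sum_{k=1}^K\mathbb E_{x\sim\widehat P_k}\,\ell(s,x).$$

**Threat model.** The first $n=K-M$ workers are benign and the other $M$ are attackers, where $1\le M<K$. Put $\epsilon=n/K$. In each epoch, the attackers send gradients $a=(a_1,\dots,a_M)$ chosen from a fixed set $\boldsymbol A\subseteq(\mathbb R^d)^M$, and the benign workers draw samples $z=(z_1,\dots,z_n)$. With learning rate $\eta>0$, the next model is
$$\Phi(s,a,z)=s-\frac\eta K\Big(\sum_{k=1}^n\nabla_s\ell(s,z_k)+\sum_{i=1}^M a_i\Big)\in S.$$

**The two Markov decision processes.** The real process $\mathcal M$ has samples $z\sim\prod_{k\le n}\widehat P_k$ and reward $f(s')-f(s)$ for a move from $s$ to $s'$. With $s^0\sim\mu_0$, the return of a policy over $H$ steps is therefore
$$\mathcal J_{\mathcal M}(\pi)=\mathbb E\big[f(s^H)-f(s^0)\big].$$
The simulator $\widetilde{\mathcal M}$ replaces each benign $\widehat P_k$ by an estimate $\widetilde P$. Its samples are $\tilde z\sim\widetilde P^{\,n}$, and the same replacement in $f$ defines its loss $\tilde f$. Its optimal value functions are given by $V_H=0$ and
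$$V_t(s)=\sup_{a\in\boldsymbol A}\mathbb E\big[\tilde f(s')-\tilde f(s)+V_{t+1}(s')\big],\qquad s'=\Phi(s,a,\tilde z).\tag{1}$$
A policy is *optimal for* $\widetilde{\mathcal M}$ if its actions attain this supremum at every time and state. This is the notion used in the proofs of Lemmas 3 and 5 of [1]. Appendix B shows that optimality from $\mu_0$ alone would not suffice. Policies may be randomized.

## 4 Impact of an Inaccurate Data Distribution

We work under the three assumptions of [1]. All vector norms are Euclidean.

**Assumption 1.** *For each benign $k$, $W_1(\widetilde P,\widehat P_k)\le\delta$. Here $W_1$ is the infimum of $\mathbb E\|x-\tilde x\|$ over couplings of the two distributions.*

**Assumption 2.** *There are constants $L$, $L_z$, and $0<\alpha\le\beta$ such that:*

1. *$\ell$ is $L$-Lipschitz on $S\times Z$;*
2. *$\nabla_s\ell(s,\cdot)$ is $L_z$-Lipschitz for each $s$;*
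3. *$\ell(\cdot,x)$ is $\alpha$-strongly convex, $\beta$-smooth, and twice continuously differentiable for each $x$.*

**Assumption 3.** *Training follows Section 3: all workers take part in every epoch with equal weights, and each benign worker draws one fresh, independent sample.*

Define
$$K_F=\epsilon\max\{|1-\eta\alpha|,|1-\eta\beta|\},\qquad q=\max\{|1-\epsilon\eta\alpha|,|1-\epsilon\eta\beta|\},$$
and read $0^0$ as $1$. Part (a) below is Theorem 1 of [1], and part (b) is a refinement. Both are proved in Appendix A.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $\pi^*$ and $\widetilde\pi^*$ be optimal for $\mathcal M$ and $\widetilde{\mathcal M}$, and put $\Delta=|\mathcal J_{\mathcal M}(\pi^*)-\mathcal J_{\mathcal M}(\widetilde\pi^*)|$.*

*(a) We have*
$$\Delta\le 2H\epsilon\delta\big[(L+L_v)L_z\eta+2L\big],\qquad\text{where}\quad L_v=LK_F^{H-1}\le\sum_{t=0}^{H-1}K_F^t(L+LK_F).$$
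*The bound on $\Delta$ also holds if $L_v$ is instead any common Lipschitz constant of the optimal value functions $V_t$.*

*(b) We have*
$$\Delta\le 2L\epsilon\delta\Big(1+\eta L_z\sum_{t=0}^{H-1}q^t\Big).$$

If $\eta\le 2/(\epsilon\beta)$, then $q\le1$, and (b) gives $\Delta\le2L\epsilon\delta(1+H\eta L_z)$. If $\eta\le2/(\epsilon(\alpha+\beta))$, then $q=1-\epsilon\eta\alpha$, and summing the geometric series gives
$$\Delta\le2L\delta\Big(\epsilon+\frac{L_z}{\alpha}\Big).$$
In this range, the cost of an inaccurate distribution stays bounded however long the attack lasts.

## 5 Conclusion

The bound of [1] follows from two facts about a gradient step: it is Lipschitz in the model, and it is Lipschitz in the data. Once the attack is written in terms of its final loss, these facts can be used directly. The argument does not cover discontinuous aggregation rules such as Krum, which would need a different stability estimate.

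# Appendix

## A Proof of Theorem 1

### A.1 Preliminaries

Put $U_t=V_t+\tilde f$. Then (1) becomes
$$U_H=\tilde f,\qquad U_t(s)=\sup_{a\in\boldsymbol A}Q_t(s,a),\qquad Q_t(s,a):=\mathbb E\,U_{t+1}(\Phi(s,a,\tilde z)),\tag{2}$$
and $\widetilde\pi^*$ attains these suprema. A strongly convex Lipschitz function has a bounded domain, so $f$, $\tilde f$, and all the $U_t$ are bounded. Let $\Lambda_t$ be the Lipschitz constant of $U_t$.

### A.2 Sensitivity to the model

**Lemma 1.** $\Lambda_t\le Lq^{H-t}$ *for* $0\le t\le H$.

*Proof.* The Hessians of $\ell$ have eigenvalues in $[\alpha,\beta]$. Hence the Jacobian $I-\frac\eta K\sum_{k\le n}\nabla_s^2\ell(s,z_k)$ of $\Phi(\cdot,a,z)$ is symmetric with eigenvalues in $[1-\epsilon\eta\beta,\,1-\epsilon\eta\alpha]$. As $S$ is convex, $\Phi(\cdot,a,z)$ is $q$-Lipschitz. Averages and suprema preserve a common Lipschitz bound, so (2) gives $\Lambda_H\le L$ and $\Lambda_t\le q\Lambda_{t+1}$. ∎

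### A.3 Sensitivity to the data

**Lemma 2.** *For all $s$, $a$, and $t<H$,*
$$|f(s)-\tilde f(s)|\le L\epsilon\delta,\qquad\big|\mathbb E\,U_{t+1}(\Phi(s,a,z))-Q_t(s,a)\big|\le\Lambda_{t+1}\eta L_z\epsilon\delta.$$

*Proof.* Fix $\delta'>\delta$. Independently for each $k\le n$, couple $z_k$ and $\tilde z_k$ so that $\mathbb E\|z_k-\tilde z_k\|\le\delta'$. Then $R=\frac1K\sum_{k\le n}\|z_k-\tilde z_k\|$ has mean at most $\epsilon\delta'$. Assumption 2 gives
$$|f(s)-\tilde f(s)|\le L\,\mathbb ER,\qquad\|\Phi(s,a,z)-\Phi(s,a,\tilde z)\|\le\eta L_zR.$$
Apply the Lipschitz bound for $U_{t+1}$ to the second inequality, take expectations, and let $\delta'\downarrow\delta$. ∎

### A.4 Comparing the returns

*Proof of Theorem 1.* Run any policy $\pi$ in the real process, producing states $s^t$ and actions $a^t$. Since $U_H=\tilde f$,
$$\mathcal J_{\mathcal M}(\pi)=C+\sum_{t=0}^{H-1}\mathbb E\big[U_{t+1}(s^{t+1})-U_t(s^t)\big]+\mathbb E\big[f(s^H)-\tilde f(s^H)\big],$$
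where $C=\mathbb E[U_0(s^0)-f(s^0)]$ does not depend on $\pi$. The samples in epoch $t$ are independent of $(s^t,a^t)$. Conditioning on this pair and applying Lemma 2 gives
$$\Big|\mathcal J_{\mathcal M}(\pi)-C-\sum_{t=0}^{H-1}\mathbb E\big[Q_t(s^t,a^t)-U_t(s^t)\big]\Big|\le D:=\epsilon\delta\Big(L+\eta L_z\sum_{t=1}^H\Lambda_t\Big).$$
By (2), each summand on the left is nonpositive, and it is zero when $\pi=\widetilde\pi^*$. Therefore
$$C-D\le\mathcal J_{\mathcal M}(\widetilde\pi^*)\le\mathcal J_{\mathcal M}(\pi^*)\le C+D,$$
so $\Delta\le2D$. Lemma 1 now gives (b).

For (a), it suffices that $\Lambda_t\le L+L_v$ for $1\le t\le H$. If the $V_t$ are $L_v$-Lipschitz, this follows from $U_t=V_t+\tilde f$. For the explicit value of $L_v$, note that for $\lambda\in\{\alpha,\beta\}$,
$$-K_F\le\epsilon(1-\eta\lambda)\le1-\epsilon\eta\lambda\le1.$$
Thus $q\le\max\{1,K_F\}$, and Lemma 1 gives $\Lambda_t\le L\max\{1,K_F\}^{H-1}\le L+LK_F^{H-1}$. ∎

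## B Discussion of the Original Formulation

The proof above does not depend on this appendix. We use one example throughout: $K=2$, $M=1$, $\eta=1$, $\ell(s,x)=(s-x)^2/2$, $S=[-2,2]$, and $Z=\boldsymbol A=[-1,1]$. Here $\Phi(s,a,z)=(s+z-a)/2\in S$, and Assumption 2 holds with $\alpha=\beta=1$.

**The constant $K_F$.** Lemma 4 of [1] asserts that $\Phi(\cdot,a,z)$ is $K_F$-Lipschitz, with $K_F$ as in Section 4. In the example, $K_F=0$ and the map has slope $1/2$. Step (a) of that lemma's proof omits the term $(M/K)(s_1-s_2)$. We therefore use $K_F$ only as a number, and Theorem 1 shows that the stated performance bound is nevertheless true.

**Unrestricted actions.** In [1], $\boldsymbol A=(\mathbb R^d)^M$. This forces $S=\mathbb R^d$, while Assumption 2 forces $S$ to be bounded. Allowing a general $\boldsymbol A$ makes the theorem nonvacuous. Alternatively, one may keep unrestricted actions and let the server project onto a closed $S$. Projection is 1-Lipschitz, so both lemmas and the theorem still hold.

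**Regularity of the value functions.** Lemma 1 implies that $V_t=U_t-\tilde f$ has Lipschitz constant at most
$$L+Lq^{H-t}\le\sum_{j=0}^{H-1}q^j(L+Lq)\qquad(t<H).$$
With unrestricted actions, $q$ may be replaced here by $K_F$. Indeed, the substitution $a_i=a_i'+s/\eta$ leaves the suprema in (2) unchanged. It turns the update, before any projection, into
$$\frac1K\sum_{k\le n}\big(s-\eta\nabla_s\ell(s,z_k)\big)-\frac\eta K\sum_{i\le M}a_i',$$
which is $K_F$-Lipschitz in $s$. The same reasoning applies to the real process. So for the action space of [1], the stated upper bound on $L_v$ also holds as a bound on the Lipschitz constants of the optimal value functions.

**The meaning of optimality.** In the example, take $H=2$ and $s^0=1$. Let $\widetilde P$ and the attacker's data be concentrated at $0$, and the benign worker's data at $\delta\in(0,1]$. Consider the stationary policy that plays $-1$ at $s=1$ and $+1$ elsewhere. It holds the simulator at $1$. Every simulated trajectory stays in $[-1,1]$ and $\tilde f(s)=s^2/2$, so this policy maximizes the simulated return from $s^0$.

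In the real process it ends at $3\delta/4$, whereas always playing $-1$ ends at $1+3\delta/4$. The two returns differ by $1/2+\delta/4$, which does not tend to zero with $\delta$. Hence no bound proportional to $\delta$ can hold if $\widetilde\pi^*$ is required to be optimal only from the initial distribution.
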